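\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ft}{\mathfrak{t}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\let\phi=\varphi
\let\epsilon=\varepsilon

\theoremstyle{definition}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newenvironment{remarks}{\par\vspace{1ex}\noindent\textbf{Remarks.}
\begin{itemize}\setlength\itemsep{0pt}}{\end{itemize}\par\vspace{1ex}}

\title{A one-cut theorem and the outlier transition for uniformly
log-concave rotationally invariant non-Hermitian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

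\begin{document}
\maketitle

\begin{abstract}
We consider large complex random matrices $\vb A$ whose law is invariant
under unitary conjugation and uniformly log-concave. No algebraic form is
imposed on the density. We assume that the mixed moments of $\vb A$ and
$\vb A^*$ converge, and that the limit is not an affine image of a Hermitian
operator. We prove that the spectrum converges in Hausdorff distance to the
support of a limiting eigenvalue distribution, that this set is connected
and has no holes, and that the Stieltjes transform is injective outside it.
For the deformation $\vb A(\vb I+suu^*)$ with $s\neq0,-1$, the overlap of an
outlier eigenvector with $u$ tends to zero exactly when the outlier reaches
the support. This proves a conjecture of Bousseyroux and Potters for these
ensembles. The main tool is a noise-sensitivity argument. It also shows
that, for invariant uniformly log-concave tuples of matrices, convergence of
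moments implies strong convergence.
\end{abstract}

A low-rank signal acting on a large random matrix becomes visible in the
spectrum when it pushes an eigenvalue out of the bulk. Consider the
multiplicative model
\begin{equation}\label{model}
\vb M=\vb A(\vb I+s\,uu^*),
\end{equation}
where $u$ is a unit vector and $s\in\C$. Once the resolvent of $\vb A$ is
under control, locating the outliers is a scalar problem. The difficult
questions concern $\vb A$ alone: what its spectrum looks like, whether it
has stray eigenvalues of its own, and how its resolvent behaves near the
edge.

For a Hermitian matrix with density $e^{-N\Tr V}$ and $V$ uniformly convex,
the classical one-cut theorem says that the eigenvalues fill a single
interval~\cite{ST}. For smooth $V$ the density has square-root edges. The
Baik--Ben Arous--P\'ech\'e (BBP) transition~\cite{BBP} is then continuous,
in the sense that an outlier leaves the bulk with zero overlap. Without
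convexity the support can split, and the overlap can jump at the
threshold~\cite{BN,BBCR}.

Bousseyroux and Potters~\cite{BP} studied~\eqref{model} for a non-Hermitian
$\vb A$ which is rotationally invariant, that is, invariant in law under
unitary conjugation. They derived formulas for the outliers and their
overlaps, and conjectured that the transition takes place where the overlap
formula vanishes. They made the same conjecture for additive
perturbations in~\cite{BPadd}. They also found that, for $s=-1$, random
outliers appear in the holes of the spectrum on which the Stieltjes
transform is zero.

A rotationally invariant non-Hermitian matrix is a pair of interacting
Hermitian matrices, and such models are rarely solvable. The bi-invariant
case is described by the single ring theorem~\cite{GKZ,BR}. For polynomials
in independent GUE matrices, convergence of norms and connectedness of
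spectra were proved in~\cite{HT,HST}, and Miyagawa showed that
square-integrable resolvents of the limit are bounded~\cite{Miy}. The
closest work to ours is that of Collins, Kitagawa, Miyagawa, Yuan and
Zhong~\cite{CKMYZ}, which followed Han's work on Ginibre
polynomials~\cite{Han}. For GUE polynomials, they prove that the
eigenvalues converge to the Brown measure, that its support is the
spectrum of the limit, and that Hausdorff convergence holds. For
interacting matrices with a fixed noncommutative potential, various
convexity or confinement conditions give norm bounds, connected supports of
Hermitian polynomials, and transport from the Gaussian
model~\cite{GS,Jek,GM}. We know of no description of the complex spectrum
for a general convex interaction.

This paper gives such a description, using only convexity and invariance.
There are two main ideas. The first is that an eigenvector with a
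non-vanishing overlap is stable under small changes of the matrix, whereas
a function of Gaussian matrices that commutes with rotations cannot select
a direction in a stable way. The second is that the eigenvalues of a
log-concave matrix form a Coulomb gas whose many-body potential is
symmetric and convex. The first idea gives the conjectured transition, and
the second rules out holes.

\section{General setting and main results}

Let $\mathbb H_N^d$ be the space of $d$-tuples of Hermitian $N\times N$
matrices, with the Euclidean norm $\|\vb X\|_{\rm HS}^2=\sum_j\Tr\vb X_j^2$.
The unitary group acts on it by simultaneous conjugation, and a map that
commutes with this action is called equivariant. We write
$\tr=\frac1N\Tr$ and $|\vb B|=(\vb B^*\vb B)^{1/2}$, and $\|\cdot\|$ is the
operator norm. Limits of random quantities are taken in probability, and
``with high probability'' means with probability tending to one.

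A sequence of random tuples $\vb X\in\mathbb H_N^d$ is a \emph{convex
ensemble} if it has a density $e^{-N\psi_N}$, where
$\psi_N:\mathbb H_N^d\to\R$ is invariant and
\begin{equation}\label{convex}
\vb X\longmapsto\psi_N(\vb X)-\kappa\|\vb X\|_{\rm HS}^2
\quad\text{is convex}
\end{equation}
for a fixed $\kappa>0$. The dependence of $\psi_N$ on $N$ is otherwise
arbitrary. For example, with $\vb A=\vb X_1+i\vb X_2$, one can take
\[
\psi_N=\Tr\vb A^*\vb A
+\sum_k\Tr|\alpha_k\vb A+\beta_k\vb A^*-c_k\vb I|^{p_k}+\text{const},
\qquad p_k\geq1,
\]
and one can add terms such as $N\|\vb A\|$, which are not traces.

Part of our results hold for a larger class. Let
$\vb\Gamma\in\mathbb H_N^d$ be a GUE tuple, with density proportional to
$e^{-N\|\vb\Gamma\|_{\rm HS}^2/2}$. We call $\vb X$ a \emph{Lipschitz
ensemble} if $\vb X=\Phi_N(\vb\Gamma)$ in law, where
$\Phi_N:\mathbb H_N^d\to\mathbb H_N^{d'}$ is equivariant and Lipschitz,
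and where $d$, $d'$ and the Lipschitz constant do not depend on $N$. Every
convex ensemble is a Lipschitz ensemble, as recalled in the appendix.

Throughout, we assume that for every noncommutative polynomial $Q$,
\begin{equation}\label{moments}
\tr Q(\vb X)\quad\text{converges to a constant as }N\to\infty.
\end{equation}
By concentration, this holds along a subsequence whenever the means
$\E\tr\vb X_j$ are bounded. The limit can be written $\tau(Q(x))$, where
$x$ is a tuple of bounded self-adjoint operators in a von Neumann algebra
with a faithful normal tracial state $\tau$.

We fix a polynomial $P$ with complex coefficients and set $\vb A=P(\vb X)$
and $a=P(x)$. Let $\Sigma$ be the spectrum of $a$. For $z\notin\Sigma$, put
\[
\g(z)=\tau\big((z-a)^{-1}\big),\qquad \ft(z)=z\g(z)-1,
\]
and for every $z\in\C$, put
\[
h_\eta(z)=\tau\big((|z-a|^2+\eta^2)^{-1}\big),\qquad
h(z)=\lim_{\eta\downarrow0}h_\eta(z)\in(0,+\infty].
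\]
The first two results describe the unperturbed matrix, and the third
describes the transition. All proofs are in the appendix.

\begin{result}\label{res1}
Let $\vb X$ be a Lipschitz ensemble satisfying~\eqref{moments}, and let
$\vb A=P(\vb X)$.
\begin{enumerate}
\item[\textbf{(i)}] \textbf{Absence of outliers.}
For every polynomial $Q$, one has $\|Q(\vb X)\|\to\|Q(x)\|$. For every
compact $K\subset\C\setminus\Sigma$ there is a constant $C_K$ such that,
with high probability, $\|(z-\vb A)^{-1}\|\leq C_K$ for all $z\in K$.

\item[\textbf{(ii)}] \textbf{Divergence at the edge.}
One has $\Sigma=\{z:h(z)=+\infty\}$. There is a constant $C$ such that
\begin{equation}\label{resolvent}
\|(z-a)^{-1}\|\leq C\big(h(z)^{1/2}+h(z)^2\big)
\qquad\text{for all }z\notin\Sigma.
\end{equation}
In particular, for some $c>0$, one has
$h(z)\geq c\,\dist(z,\Sigma)^{-1/2}$ whenever $0<\dist(z,\Sigma)\leq1$.

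\item[\textbf{(iii)}] \textbf{Connectedness.}
The set $\Sigma$ is connected.
\end{enumerate}
\end{result}

\begin{remarks}
\item The first statement of (i) is known as strong convergence. For
$\vb X=\vb\Gamma$ it is the theorem of Haagerup and
Thorbj{\o}rnsen~\cite{HT}, in probability. We do not use that theorem, so
the argument gives another proof of it.

\item Concentration and invariance of the law would not be enough. The
matrix $\vb U\vb D\vb U^*$, with $\vb U$ Haar distributed and $\vb D$
bounded, has both properties and can have any spectrum. What matters is
the equivariant dependence on GUE matrices.

\item The exponent $1/2$ of the distance is optimal. For the semicircle
law, $h(2+\epsilon)$ is of order $\epsilon^{-1/2}$.
\end{remarks}

\begin{result}\label{res2}
Let $(\vb X_1,\vb X_2)$ be a convex ensemble satisfying~\eqref{moments},
and let $\vb A=\vb X_1+i\vb X_2$. Assume that
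\begin{equation}\label{nondeg}
\re(e^{i\theta}a)\text{ is not a scalar, for any }\theta\in\R.
\end{equation}
\begin{enumerate}
\item[\textbf{(i)}] \textbf{Eigenvalue distribution.}
For every $z$, the operator $z-a$ has trivial kernel. The function
$U(z)=\tau(\log|z-a|)$ is finite and continuous on $\C$. The empirical
eigenvalue distribution of $\vb A$ converges weakly to the Brown measure
$\rho=\frac1{2\pi}\Delta U$.

\item[\textbf{(ii)}] \textbf{Convexity of the potential.}
For every probability measure $\nu$ on $\supp\rho$, with barycentre
$\beta$,
\begin{equation}\label{jensen}
\int U\,d\nu-U(\beta)\geq\frac\kappa2\int|z-\beta|^2\,d\nu(z).
\end{equation}

\item[\textbf{(iii)}] \textbf{One cut.}
One has $\supp\rho=\Sigma$. Both $\Sigma$ and $\C\setminus\Sigma$ are
connected, and the spectrum of $\vb A$ converges to $\Sigma$ in Hausdorff
distance.

\item[\textbf{(iv)}] \textbf{Stieltjes transform.}
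The function $\g$ is injective and has no zero on $\C\setminus\Sigma$.
\end{enumerate}
\end{result}

\begin{remarks}
\item If~\eqref{nondeg} fails, then $a$ is an affine image of a Hermitian
operator. By Result~\ref{res1}, $\Sigma$ is then a segment or a point.

\item By~\eqref{jensen}, $2U-\kappa|z|^2$ is locally convex in the interior
of $\Sigma$. On that interior, $\rho$ is therefore at least $\kappa/\pi$
times Lebesgue measure. The Ginibre ensemble gives equality
in~\eqref{jensen}.

\item For a bi-invariant convex ensemble, (iii) says that the single ring
is a disk. The absence of holes does not extend to general $P$: the
limiting spectrum of a complex polynomial in one GUE matrix can be a curve
with a loop.

\item The transforms used in~\cite{BP,BPadd} are multivalued in general.
Here (iv) shows that the $R$-transform $\g^{-1}(w)-1/w$ has a single
determination on $\g(\C\setminus\Sigma)$. It also shows that the set
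$\Omega_{\vb A}$ of~\cite{BP}, on which $\g$ vanishes identically, is
empty.
\end{remarks}

\begin{result}\label{res3}
Let $\vb A$ be as in Result~\ref{res1}. Let $\vb M=\vb A(\vb I+\vb T)$ with
$\vb T=\sum_{j=1}^ns_ju_ju_j^*$, where $n$ and the $s_j\in\C$ are fixed and
the $u_j$ are deterministic and orthonormal.
\begin{enumerate}
\item[\textbf{(i)}] \textbf{Outlier location.}
Let $K\subset\C\setminus\Sigma$ be compact, and assume that
$\prod_j(1-s_j\ft)$ has no zero on $\partial K$. With high probability,
$\vb M$ has as many eigenvalues in $K$ as this function has zeros, both
counted with multiplicity.

\item[\textbf{(ii)}] \textbf{Eigenvector alignment.}
With the convention $1/h=0$ on $\Sigma$,
\begin{equation}\label{alignment}
\sup_{(\lambda,\phi)}\left|\,|\lambda|^2\|\vb T\phi\|^2
-\frac{\|(\vb I+\vb T)\phi\|^2}{h(\lambda)}\right|\longrightarrow0,
\end{equation}
where the supremum runs over all eigenvalues $\lambda$ of $\vb M$ and all
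associated unit right eigenvectors $\phi$.

\item[\textbf{(iii)}] \textbf{The transition.}
Let $\vb T=suu^*$ and $Z(s)=\{z\notin\Sigma:s\,\ft(z)=1\}$. For an
eigenvalue converging to $z\in Z(s)$, the overlap
$|\langle u,\phi\rangle|^2$ converges to
\begin{equation}\label{overlap}
q(s,z)=\frac1{1-|1+s|^2+|sz|^2h(z)}>0.
\end{equation}
Assume now that $a$ has trivial kernel and that $s\neq0,-1$. If $Z(s)$ is
empty, then $\sup_\phi|\langle u,\phi\rangle|\to0$. If $s^{(k)}\to s$ and
$z_k\in Z(s^{(k)})$, then
\begin{equation}\label{transition}
q(s^{(k)},z_k)\to0\quad\Longleftrightarrow\quad\dist(z_k,\Sigma)\to0.
\end{equation}
\end{enumerate}
\end{result}

\begin{remarks}
\item The outlier equation and formula~\eqref{overlap} are those
of~\cite{BP}, and~\eqref{transition} is the precise form that we give to
their conjecture. Under the hypotheses of Result~\ref{res2}, the kernel
condition holds and $\Sigma$ is the support of the eigenvalue distribution,
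so the conjecture is proved. The identity $\Sigma=\supp\rho$ also holds for
GUE polynomials~\cite{CKMYZ}. We do not prove it for general Lipschitz
ensembles.

\item Some hypothesis beyond rotational invariance is needed. If a
Hermitian density vanishes like a power larger than one at an edge, then
$h$ stays bounded there and the overlap jumps~\cite{BN,BBCR}.

\item Formula~\eqref{alignment} includes the eigenvalues of the bulk and of
the edge. With Result~\ref{res1}(ii), it bounds
$|\lambda|^2\|\vb T\phi\|^2$ by $C\dist(\lambda,\Sigma)^{1/2}+o(1)$,
uniformly over all eigenvectors.

\item For $s=-1$, the outlier equation reads $z\g(z)=0$, and the
eigenvalues of $\vb M$ are $0$ and those of the compression of $\vb A$ to
$u^\perp$. Under the hypotheses of Result~\ref{res2}, a principal block of
size $N-1$ therefore has no outlier. Neither of the two kinds of nonzero
outliers described in~\cite[Result~2]{BP} can occur.
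\end{remarks}

\appendix
\section{Proofs}

We write $\|\vb B\|_p=(\tr|\vb B|^p)^{1/p}$, and use the same notation with
$\tau$ for operators.

\emph{Convex ensembles are Lipschitz.} Caffarelli's theorem~\cite{Caf}
states that the Brenier map from a density proportional to
$e^{-\alpha|x|^2}$ to a density $e^{-\beta|x|^2-F(x)}$, with $F$ convex, is
$\sqrt{\alpha/\beta}$-Lipschitz. Under~\eqref{convex}, the Brenier map from
$\vb\Gamma$ to $\vb X$ is thus $(2\kappa)^{-1/2}$-Lipschitz. Conjugations
are isometries preserving both laws, so uniqueness of the Brenier map makes
it equivariant.

\emph{Truncation.} In a Lipschitz ensemble, $\E\vb X_j$ is a multiple of
$\vb I$. This multiple is bounded, because $\tr\vb X_j$ converges and has
variance $O(N^{-2})$. Gaussian concentration for $v^*\vb X_jv$, with a
union bound over a net of the unit sphere, gives an $R$ such that
$\max_j\|\vb X_j\|\leq R$ with high probability. A real $1$-Lipschitz
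function acts on Hermitian matrices as a $1$-Lipschitz map for
$\|\cdot\|_{\rm HS}$. In the proof of Result~\ref{res1}, we may therefore
truncate the eigenvalues of each $\vb X_j$ at $\pm R$.

Call a Hermitian matrix $\vb Y=\vb Y_N(\vb\Gamma)$ \emph{admissible with
constant $L$} if it is an equivariant $L$-Lipschitz function of
$\vb\Gamma$, its operator norm is uniformly bounded, and its eigenvalue
distribution $\mu_N$ converges to a deterministic $\mu$. After truncation,
every Hermitian polynomial in $\vb X$ is admissible. So are $\pm|z-\vb A|$,
with a constant independent of $z$. To see this, apply the absolute value
to the Hermitian block matrix with off-diagonal blocks $z-\vb A$ and
$(z-\vb A)^*$.

\emph{Approximation by words.} Let $\partial_\alpha$ denote the derivatives
along an orthonormal basis of $\mathbb H_N^d$. For a Lipschitz map
$\vb F:\mathbb H_N^d\to M_N(\C)$, set
\[
\mathcal E(\vb F)=\frac1N\,\E\sum_\alpha
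\|\partial_\alpha\vb F(\vb\Gamma)\|_2^2.
\]
Let $\mathcal W_n(\vb\Gamma)\subset M_N(\C)$ be the span of the words of
length at most $n$ in $\vb\Gamma_1,\dots,\vb\Gamma_d$. Let $d_n(\vb F)$ be
the distance, for $\|\cdot\|_2$, from $\vb F(\vb\Gamma)$ to
$\mathcal W_n(\vb\Gamma)$.

\begin{lemma}\label{words}
If $\vb F$ is Lipschitz and equivariant, then
$\E\sum_{n\geq0}d_n(\vb F)^2\leq\mathcal E(\vb F)$.
\end{lemma}

\begin{proof}
Let $\vb F=\sum_k\vb F_k$ be the Hermite expansion. The coordinates of
$\vb\Gamma$ have variance $1/N$, so
$\mathcal E(\vb F)=\sum_kk\,\E\|\vb F_k\|_2^2$. Orthogonal maps commute
with the Hermite projections. Hence $\vb F_0+\dots+\vb F_n$ is an
equivariant polynomial map of degree at most $n$. By the first fundamental
theorem of matrix invariants~\cite[Theorem~2.1]{Pro}, such a map is a
linear combination of words of length at most $n$, multiplied by products
of traces of words. Its value at $\vb\Gamma$ thus lies in
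$\mathcal W_n(\vb\Gamma)$. It follows that
$\E\,d_n(\vb F)^2\leq\sum_{k>n}\E\|\vb F_k\|_2^2$, and we sum over $n$.
\end{proof}

Hermite expansions are a standard tool for the noise sensitivity of
eigenvectors~\cite{Cha}, and invariant theory has been used to analyse
low-degree estimators~\cite{KMW}. We apply the lemma to functions of an
admissible $\vb Y$. Almost everywhere, and for every complex matrix
$\vb B$,
\begin{equation}\label{lip}
\sum_\alpha|\Tr(\vb B\,\partial_\alpha\vb Y)|^2\leq L^2\Tr\vb B^*\vb B.
\end{equation}
This is the Lipschitz bound, applied to the real and imaginary parts of
$\vb B$. For a real $C^1$ function $f$, let
$f^{[1]}(x,y)=(f(x)-f(y))/(x-y)$, with value $f'(x)$ on the diagonal. In an
eigenbasis of $\vb Y$, with eigenvalues $y_i$, the entries of
$\partial_\alpha f(\vb Y)$ are
$f^{[1]}(y_i,y_j)(\partial_\alpha\vb Y)_{ij}$. So~\eqref{lip} gives
\begin{equation}\label{energy}
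\mathcal E(f(\vb Y))\leq L^2\,\E\iint(f^{[1]})^2\,d\mu_N\,d\mu_N.
\end{equation}

Finally, $\vb\Gamma$ converges in moments to a free semicircular family
$\gamma$~\cite{Voi}, whose words are linearly independent in $L^2$. For
fixed $n$, the Gram matrix of the words of length at most $n$ thus has an
invertible limit. Their $4$-norms converge as well. Hence there is a
constant $C_n$ such that, with high probability,
\begin{equation}\label{L4}
\|\vb Q\|_4\leq C_n\|\vb Q\|_2
\qquad\text{for all }\vb Q\in\mathcal W_n(\vb\Gamma).
\end{equation}

\subsection{Proof of Result~\ref{res1}(i)}

We show that $\lambda_{\max}(\vb Y)\to b:=\max\supp\mu$ for every
admissible $\vb Y$. Taking $\vb Y=Q(\vb X)^*Q(\vb X)$ then gives the first
statement. Taking $\vb Y=-|z-\vb A|$, with $z$ in a fine finite net of $K$,
gives the second.

The lower bound follows from $\mu_N\to\mu$. Suppose that, for some
$\epsilon>0$ and infinitely many $N$, the event
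$\lambda_{\max}(\vb Y)\geq b+\epsilon$ has probability at least $\epsilon$.
Put $\Lambda=2/\epsilon$. Let $\zeta=\zeta(\vb Y)$ be the unique number
larger than $\lambda_{\max}(\vb Y)$ for which
\[
\vb F:=(\zeta-\vb Y)^{-1}\quad\text{satisfies}\quad\|\vb F\|_2=\Lambda.
\]
The matrix $\vb F$ is positive. It is a smooth equivariant function of
$\vb Y$, hence a Lipschitz function of $\vb\Gamma$ for each $N$.
Differentiating the constraint gives
\[
\partial_\alpha\vb F=\vb F(\partial_\alpha\vb Y)\vb F
-\frac{\Tr(\vb F^3\partial_\alpha\vb Y)}{\Tr\vb F^3}\,\vb F^2.
\]
By~\eqref{lip},
\[
\frac1N\sum_\alpha\|\partial_\alpha\vb F\|_2^2
\leq\frac{2L^2}{N^2}\left((\Tr\vb F^2)^2
+\frac{\Tr\vb F^6}{(\Tr\vb F^3)^2}\Tr\vb F^4\right)\leq4L^2\Lambda^4.
\]
Since $d_n$ is nonincreasing in $n$, Lemma~\ref{words} gives
$\E\,d_n(\vb F)^2\leq4L^2\Lambda^4/(n+1)$. We can therefore fix $n$,
independently of $N$, so that $d_n(\vb F)\leq\Lambda/4$ with probability at
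least $1-\epsilon/2$.

Let $\vb Q$ be the orthogonal projection of $\vb F$ on
$\mathcal W_n(\vb\Gamma)$, so that $\|\vb Q\|_2\leq\Lambda$. Let $\vb\Pi$
be the spectral projection of $\vb Y$ on $(b+\epsilon/4,\infty)$, so that
$\tr\vb\Pi\to0$. When $\lambda_{\max}(\vb Y)\geq b+\epsilon$, we have
$\|(\vb I-\vb\Pi)\vb F\|\leq4/(3\epsilon)=2\Lambda/3$. By H\"older's
inequality and~\eqref{L4}, the following holds with probability at least
$\epsilon/2-o(1)$:
\[
\Lambda\leq\|(\vb I-\vb\Pi)\vb F\|_2+\|\vb F-\vb Q\|_2+\|\vb\Pi\vb Q\|_2
\leq\Big(\frac23+\frac14+C_n(\tr\vb\Pi)^{1/4}\Big)\Lambda.
\]
This contradicts $\tr\vb\Pi\to0$. \qed

\subsection{Proof of Result~\ref{res1}(ii)}

The space $L^2(W^*(\gamma))$ is the full Fock space over $\C^d$. For
$y\in W^*(\gamma)$, let $y_k$ be its component of degree $k$, and put
$\mathcal D(y)=\sum_kk\|y_k\|_2^2$.

\begin{lemma}\label{limit}
Let $\vb Y$ be admissible with constant $L$, and let $f$ be a real $C^1$
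function. There is a self-adjoint $y\in W^*(\gamma)$ whose distribution is
the image of $\mu$ under $f$, and such that
\[
\mathcal D(y)\leq2L^2\iint(f^{[1]})^2\,d\mu\,d\mu.
\]
\end{lemma}

\begin{proof}
Let $\vb F=f(\vb Y)$. By Lemma~\ref{words}, the inequality
$\sum_nd_n(\vb F)^2\leq2\mathcal E(\vb F)$ has probability at least $1/2$.
We can thus choose deterministic tuples $\vb\Gamma^{(N)}$ that satisfy it,
are bounded in operator norm, converge in moments to $\gamma$, and along
which $\mu_N\to\mu$.

In a tracial ultraproduct of the matrix algebras, these tuples represent
$\gamma$, and the matrices $\vb F(\vb\Gamma^{(N)})$ represent an operator
$y$ with the required distribution. The limiting Gram matrices are
invertible, so $\dist(y,\mathcal W_n(\gamma))$ is the ultralimit of
$d_n(\vb F)$. By~\eqref{energy},
\[
\sum_n\dist(y,\mathcal W_n(\gamma))^2\leq2L^2\iint(f^{[1]})^2\,d\mu\,d\mu.
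\]
In particular these distances tend to zero, so $y\in W^*(\gamma)$. The left
side then equals $\mathcal D(y)$.
\end{proof}

We use the Haagerup--Bo\.zejko inequality
$\|y_k\|\leq(k+1)\|y_k\|_2$~\cite{Boz}, as in Biane's proof of free
ultracontractivity~\cite{Bia}. It implies
$\|\sum_{k<n}y_k\|\leq n^{3/2}\|y\|_2$. The support projection of $y$ has
trace $\delta=\mu(f\neq0)$. Multiplying
$y=\sum_{k\geq n}y_k+\sum_{k<n}y_k$ by this projection, we get
\[
\|y\|_2\leq\sqrt{\mathcal D(y)/n}+\delta^{1/2}n^{3/2}\|y\|_2.
\]
If $0<\delta\leq1/4$, take $n=\lfloor(4\delta)^{-1/3}\rfloor$. We obtain,
with an absolute constant $C$,
\begin{equation}\label{FK}
\int f^2d\mu\leq CL^2\,\mu(f\neq0)^{1/3}\iint(f^{[1]})^2\,d\mu\,d\mu
\qquad\text{whenever }\mu(f\neq0)\leq\tfrac14.
\end{equation}

Now take $\vb Y=|z-\vb A|$, and assume that $h=h(z)=\int x^{-2}d\mu(x)$ is
finite. Put $m(r)=\mu([0,r))$, so that $m(r)\leq hr^2$. For
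$f(x)=(1-x/r)_+^2$ and $0<x\leq x'$, one checks that
$|f^{[1]}(x,x')|\leq(2/x')\mathbf 1_{x<r}$. The double integral
in~\eqref{FK} is thus at most $8h\,m(r)$. Hence, if $r'<r$ and
$m(r)\leq1/4$,
\[
(1-r'/r)^4\,m(r')\leq8CL^2h\,m(r)^{4/3}.
\]
We iterate this bound in the manner of De Giorgi. Let
$m_k=m\big(r(1+2^{-k})/2\big)$. If $m_0\leq1/4$, then
\[
m_{k+1}\leq C'L^2h\,16^k\,m_k^{4/3},
\]
with $C'$ absolute. If in addition $C'L^2h\,m_0^{1/3}\leq16^{-3}$, induction
gives $m_k\leq16^{-3k}m_0$, and so $m(r/2)=0$. Since $m_0\leq hr^2$, both
conditions hold for
\[
r=c\,\min\big(h^{-1/2},\,L^{-3}h^{-2}\big)
\]
with a small absolute constant $c$. Thus $|z-a|\geq r/2$. In a finite von
Neumann algebra this implies that $z-a$ is invertible,
and~\eqref{resolvent} follows. Conversely, $h$ is clearly finite outside
$\Sigma$. The last statement follows from
$\|(z-a)^{-1}\|\geq1/\dist(z,\Sigma)$. \qed

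\subsection{Proof of Result~\ref{res1}(iii)}

Suppose that $\Sigma$ is disconnected. Then $C^*(1,x)$ contains a
nontrivial idempotent, hence a nontrivial projection. A Hermitian
polynomial in $x$ within distance $1/4$ of this projection has a gap in its
spectrum. Apply Lemma~\ref{limit} to this polynomial, with $f$ equal to $0$
on one side of the gap and to $1$ on the other. We obtain a projection
$p\in W^*(\gamma)$ with $0<\tau(p)<1$ and $\mathcal D(p)<\infty$. We exclude
this by an index computation, in the spirit of Connes' proof of the Kadison
conjecture for free groups~\cite{Con}.

On the Fock space $\mathcal F$, let $r_j$ be the right creation operators
and let $e$ be the projection on the vacuum. The operators $r_j+r_j^*$
commute with $W^*(\gamma)$. For the Wick product
$W=W(i_1,\dots,i_k)$, one has
\[
[r_j^*,W]=\sum_{l:\,i_l=j}
|i_1\dots i_{l-1}\rangle\langle i_k\dots i_{l+1}|.
\]
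Hence $\sum_j\|[r_j^*,y]\|_{\rm HS}^2=\mathcal D(y)$ for polynomials $y$.
The matrix elements of $y$ between basis vectors are continuous for
$\|y\|_2$. By Fatou's lemma, each $[r_j^*,p]$ is Hilbert--Schmidt.

Let $V=(r_1,\dots,r_d):\mathcal F^d\to\mathcal F$, so that $V^*V=1$ and
$VV^*=1-e$. Let $p'=p\oplus\dots\oplus p$, and view $B=pVp'$ as an operator
from $p'\mathcal F^d$ to $p\mathcal F$. Then
\[
\Tr(p'-B^*B)=\sum_j\|(1-p)r_jp\|_{\rm HS}^2,\qquad
\Tr(p-BB^*)=\tau(p)+\sum_j\|pr_j(1-p)\|_{\rm HS}^2.
\]
Both operators are positive with finite trace. So $B$ is Fredholm, and its
index is the difference of the two traces. The two sums are equal, because
$pr_j(1-p)=-pr_j^*(1-p)$. Thus $\tau(p)$ is an integer, a
contradiction. \qed

\subsection{Proof of Result~\ref{res2}(i)}

From now on $\vb A$ is not truncated. We view $\psi=\psi_N$ as a function
of $\vb A$, and give $M_N(\C)$ the scalar product
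$\langle\vb B,\vb B'\rangle=\re\Tr\vb B^*\vb B'$. Write
$\vb B^0=\vb B-(\tr\vb B)\vb I$ and
\[
\omega(\vb A)=\min_\theta\tr\big|\re(e^{i\theta}\vb A^0)\big|.
\]
This function is $N^{-1/2}$-Lipschitz. By~\eqref{nondeg}, $\omega(\vb A)$
converges to a positive constant.

\begin{lemma}\label{hull}
The convex hull of the unitary orbit of $\vb A^0$ contains every traceless
matrix of norm at most $\omega(\vb A)/4$.
\end{lemma}

\begin{proof}
Let $\vb E,\vb E'$ be traceless Hermitian contractions, with eigenvalues
$e_j$ and $e'_i$. In an eigenbasis of $\vb E$, the diagonal part of
$\vb A^0$ lies in the hull, by averaging over diagonal unitaries. The
matrix with entries $(1+e'_ie_j)/N$ is doubly stochastic, hence an average
of permutations. Applying it to the diagonal of $\vb A^0$ and changing
basis, we see that $\tr(\vb A^0\vb E)\,\vb E'$ lies in the hull.

The numbers $\tr(\vb A^0\vb E)$ form a compact convex subset of $\C$. The
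choice $\vb E=\frac12(\operatorname{sign}\re(e^{i\theta}\vb A^0))^0$ shows
that its support function is at least $\omega/2$. It therefore contains the
disk of radius $\omega/2$ centred at $0$. The hull thus contains
$\frac\omega2\vb E'$ and $\frac{i\omega}2\vb E''$ for all traceless
Hermitian contractions $\vb E',\vb E''$, and it contains their midpoint.
\end{proof}

Let $\vb\Xi=\nabla\psi(\vb A)$, which exists almost everywhere. Since $\psi$
is convex and invariant, it is at most $\psi(\vb A)$ on the hull of the
orbit of $\vb A$. Thus $\langle\vb\Xi,\vb A'-\vb A\rangle\leq0$ for every
$\vb A'$ in that hull. By Lemma~\ref{hull},
\begin{equation}\label{score}
\omega(\vb A)\langle\vb\Xi,\vb B\rangle
\leq4\|\vb B\|\,\langle\vb\Xi,\vb A^0\rangle
\qquad\text{for all traceless }\vb B.
\end{equation}
The density of $\vb A$ is locally Lipschitz, unimodal on lines, and has
Gaussian decay. Hence $\E\operatorname{div}b=N\E\langle\vb\Xi,b\rangle$ for
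every locally Lipschitz vector field $b$ which grows at most linearly
together with its derivative. The field $b=\vb A^0$ gives
$N\E\langle\vb\Xi,\vb A^0\rangle=2(N^2-1)$.

Fix $z\in\C$ and $\eta>0$. Put
\[
\vb H=(|\vb A-z|^2+\eta^2)^{-1},\qquad
\widetilde{\vb H}=(|(\vb A-z)^*|^2+\eta^2)^{-1},\qquad
\ell(\vb A)=-\Tr\log\vb H.
\]
Then $\nabla\ell=2(\vb A-z)\vb H$ has operator norm at most $1/\eta$, and
\[
\partial_w\partial_{\bar w}\,\ell(\vb A+w\vb B)\big|_{w=0}
=\eta^2\Tr(\vb H\vb B^*\widetilde{\vb H}\vb B).
\]
Summing over an orthonormal basis of the traceless matrices, we find for
$N\geq2$ that
\[
\operatorname{div}(\nabla\ell)^0
=4\eta^2\Big(\Tr\vb H\Tr\widetilde{\vb H}
-\frac1N\Tr\vb H\widetilde{\vb H}\Big)\geq2\eta^2(\Tr\vb H)^2.
\]
Take $b=\omega\,(\nabla\ell)^0$. The term
$\langle\nabla\omega,(\nabla\ell)^0\rangle$ of its divergence is at most
$1/\eta$ in absolute value. Using~\eqref{score} and
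$\|(\nabla\ell)^0\|\leq2/\eta$, we obtain
\[
2\eta^2\,\E\big[\omega\,(\Tr\vb H)^2\big]\leq17N^2/\eta.
\]
Let $m_N(\eta)$ be the proportion of singular values of $z-\vb A$ in
$[0,\eta]$. Since $m_N(\eta)\leq2\eta^2\tr\vb H$,
\begin{equation}\label{wegner}
\E\big[\omega(\vb A)\,m_N(\eta)^2\big]\leq34\,\eta
\qquad\text{for all }z\in\C,\ \eta>0.
\end{equation}
In the limit, the distribution $\mu_z$ of $|z-a|$ satisfies
\begin{equation}\label{small}
\mu_z([0,\eta])\leq C\sqrt\eta,
\end{equation}
uniformly in $z$. So $z-a$ has trivial kernel, and $U$ is the uniform limit
of the continuous functions $\frac12\tau\log(|z-a|^2+\eta^2)$.

On the event $\omega(\vb A)\geq c$, which has high probability for a small
$c>0$, the bound~\eqref{wegner} shows that
$\int_0^{\eta_0}m_N(\eta)\,d\eta/\eta$ has expectation $O(\sqrt{\eta_0})$.
The logarithm is therefore uniformly integrable, in probability, for the
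singular value distributions of $z-\vb A$. These distributions converge to
$\mu_z$. By Girko's Hermitization lemma~\cite[Lemma~4.3]{BC}, these two
facts imply that the eigenvalue distribution converges to $\rho$. \qed

\subsection{Proof of Result~\ref{res2}(ii)}

List the eigenvalues $\lambda=(\lambda_1,\dots,\lambda_N)$ in uniformly
random order. The Jacobian of the Schur
decomposition~\cite[Section~6.3]{HKPV} gives their density as
\[
\mathcal P(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j|^2\,w(\lambda),\qquad
w(\lambda)=c_N\int e^{-N\psi(\operatorname{diag}\lambda+\vb Z)}\,d\vb Z,
\]
where $\vb Z$ runs over the strictly upper triangular matrices. Marginals
of log-concave functions are log-concave~\cite{Pre}. Hence
$w(\lambda)e^{N\kappa\sum_i|\lambda_i|^2}$ is log-concave. In particular
$w$ is continuous, and it is symmetric because $\mathcal P$ is.

Fix $k\geq2$, and put
\[
\beta=\frac1k\sum_{i\leq k}\lambda_i,\qquad
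v=\sum_{i\leq k}|\lambda_i-\beta|^2.
\]
For $0<t<1$, define $\lambda^t$ by
$\lambda^t_i=\beta+t(\lambda_i-\beta)$ for $i\leq k$, and
$\lambda^t_i=\lambda_i$ for $i>k$. This vector is an average of
permutations of $\lambda$. Symmetry and log-concavity therefore give
$w(\lambda^t)\geq w(\lambda)e^{N\kappa(1-t^2)v}$. Write
$\rho'_N=\frac1N\sum_{j>k}\delta_{\lambda_j}$. For every $\eta>0$, it
follows that
\begin{equation}\label{ratio}
\frac1N\log\frac{\mathcal P(\lambda^t)}{\mathcal P(\lambda)}
\geq\frac{k(k-1)}N\log t+\kappa(1-t^2)v
+2\sum_{i\leq k}\int\log
\frac{|\lambda_i^t-\zeta|}{|\lambda_i-\zeta|+\eta}\,d\rho'_N(\zeta).
\end{equation}
We average this inequality over $t\in[\epsilon,2\epsilon]$, where
$0<\epsilon<1/2$.

A linear change of variables gives
$\E[\mathcal P(\lambda^t)/\mathcal P(\lambda)]=t^{-2(k-1)}$. By the
inequalities of Jensen and Markov, the average of the left side
of~\eqref{ratio} is at most $N^{-1/2}$ with high probability.

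On the right side, the average of $\log|\lambda_i^t-\zeta|$ is the
logarithmic potential of a segment. It is jointly continuous in $\zeta$ and
$(\lambda_1,\dots,\lambda_k)$ as long as $\lambda_i\neq\beta$. The
eigenvalues are bounded with high probability. By (i), $\rho'_N\to\rho$ and
$(\lambda_1,\dots,\lambda_k)$ converges in law to $\rho^{\otimes k}$. Since
$U$ is finite, $\rho$ has no atom, so in the limit $\lambda_i\neq\beta$
almost surely. Letting $N\to\infty$ and then $\eta\to0$, we find that for
$\rho^{\otimes k}$-almost every tuple,
\[
\frac1\epsilon\int_\epsilon^{2\epsilon}
\Big(\kappa(1-t^2)v+2\sum_{i\leq k}U(\lambda_i^t)\Big)dt
\leq2\sum_{i\leq k}U(\lambda_i).
\]
By continuity of $U$, this holds on all of $(\supp\rho)^k$. Letting
$\epsilon\to0$ proves~\eqref{jensen} for
$\nu=\frac1k\sum_{i\leq k}\delta_{\lambda_i}$. Such measures are weakly
dense among the probability measures on $\supp\rho$. \qed

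\subsection{Proof of Result~\ref{res2}(iii)}

Let $D=\C\setminus\supp\rho$, the open set on which $U$ is harmonic. It
contains $\C\setminus\Sigma$, where $2\partial_zU=\g$ is holomorphic.

Suppose that $D$ has a bounded component. Let $\nu$ be the harmonic measure
of this component, seen from one of its points $\beta$. Then $\nu$ is
carried by $\supp\rho$ and has barycentre $\beta$. Since $U$ is continuous,
$\int U\,d\nu=U(\beta)$. This contradicts~\eqref{jensen}. Hence $D$ is
connected.

It remains to show that $D$ does not meet $\Sigma$. Let $\sigma_t(z)$,
$0<t<1$, be the nondecreasing quantile function of $\mu_z$.
By~\eqref{small}, $\sigma_t(z)\geq ct^2$. For $0<\delta<1$, set
\[
v_\delta(z)=-\frac1\delta\int_0^\delta\log\sigma_t(z)\,dt.
\]
We claim that $v_\delta$ is subharmonic on $D$. Take bounded deterministic
matrices $\vb A_N$ converging to $a$ in $*$-moments. The functions
\[
z\longmapsto\frac1N\log
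\big\|\wedge^{N-\lceil\delta N\rceil}(z-\vb A_N)\big\|
\]
are subharmonic. The singular values that they involve are $1$-Lipschitz in
$z$ and, for large $N$, bounded below locally uniformly. These functions
therefore converge locally uniformly to
$\int_\delta^1\log\sigma_t\,dt=U+\delta v_\delta$. The claim follows, since
$U$ is harmonic on $D$.

We have $v_\delta\leq C+2\log(1/\delta)$ everywhere, and
$v_\delta(z)\leq\log\|(z-a)^{-1}\|$ outside $\Sigma$. Let
$z_0\notin\Sigma$, and let $z\in\Sigma$ be a point nearest to $z_0$.
Suppose that $|z-z_0|<\dist(z_0,\supp\rho)$. Choose radii with
$r_1<|z-z_0|<r_2<\dist(z_0,\supp\rho)$, and with $r_1$ so close to
$|z-z_0|$ that
\[
\theta:=\frac{\log(|z-z_0|/r_1)}{\log(r_2/r_1)}<\frac14.
\]
The three-circles inequality gives
\[
-\log\sigma_\delta(z)\leq v_\delta(z)\leq C'+2\theta\log(1/\delta),
\]
with $C'$ independent of $\delta$. Hence
$h(z)=\int_0^1\sigma_\delta(z)^{-2}d\delta$ is finite. This contradicts
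Result~\ref{res1}(ii).

Thus $\dist(z_0,\Sigma)=\dist(z_0,\supp\rho)$ for all $z_0\notin\Sigma$,
and so $\partial\Sigma\subset\supp\rho$. The nonempty set
$\C\setminus\Sigma$ is then open and closed in the connected set $D$, and
must equal $D$. Connectedness of $\Sigma$ is Result~\ref{res1}(iii).
Hausdorff convergence follows from Result~\ref{res1}(i), part (i) above,
and $\supp\rho=\Sigma$. \qed

\subsection{Proof of Result~\ref{res2}(iv)}

Fix $w\in\C$, and let $f(z)=2U(z)-2\re(wz)$. This function is continuous
and subharmonic. On $\C\setminus\Sigma$ it is harmonic and nonconstant, and
its critical points there are the solutions of $\g(z)=w$.

\emph{The function $f$ has at most one local minimum.} A local minimum must
lie in $\Sigma$. On the convex hull of $\Sigma$, define
\[
\widehat f(z)=\kappa|z|^2+\min_\nu\int\big(f-\kappa|\cdot|^2\big)\,d\nu,
\]
where $\nu$ runs over the probability measures on $\Sigma$ with barycentre
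$z$. This function is strictly convex. By~\eqref{jensen},
$\widehat f\geq f$, with equality on $\Sigma$. A local minimum of $f$ is
therefore a local minimum of $\widehat f$, and there is at most one.

\emph{Each set $\{f<c\}$ has at most one bounded and one unbounded
component.} Every bounded component contains a local minimum, so there is
at most one. If $w=0$, there is no unbounded component. If $w\neq0$, rotate
the plane so that $w>0$. For large $R$, we have $f>c$ on
$\{\re z\leq-R\}$, and $f$ decreases in the horizontal direction outside
the square $[-R,R]^2$. An unbounded component thus contains a horizontal
half-line going to the right. Any two such half-lines are joined, far to
the right, by a vertical segment on which $f<c$.

Now suppose that $\g(z_0)=w$, and let $c=f(z_0)$. In a conformal coordinate
near $z_0$, we have $f-c=\re\zeta^m$ with $m\geq2$, so positive and negative
sectors alternate around $z_0$. No Jordan curve contained in $\{f\leq c\}$
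can pass through $z_0$ from one negative sector into another. Indeed, it
would enclose a point where $f>c$, against the maximum principle. Distinct
negative sectors therefore lie in distinct components of $\{f<c\}$. For
$w=0$ this is impossible, so $\g$ has no zero. For $w\neq0$, it shows that
a bounded and an unbounded component both exist and meet at $z_0$.

Let $z_1\neq z_0$ be a second solution. We may assume that
$c_1=f(z_1)\geq c$. If $c_1=c$, the two components meet at both $z_0$ and
$z_1$, which produces a forbidden Jordan curve. If $c_1>c$, they are joined
through $z_0$ in $\{f<c_1\}$. The local minimum then belongs to the
unbounded component of $\{f<c_1\}$, so this set has no bounded component.
This contradicts the previous paragraph applied to $z_1$. \qed

\subsection{Proof of Result~\ref{res3}}

If $\vb B$ is deterministic and $\vb U$ is Haar distributed, then
$u_i^*\vb U\vb B\vb U^*u_j$ has mean $\delta_{ij}\tr\vb B$ and variance
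$O(\|\vb B\|^2/N)$. Put
\[
\vb G(z)=(z-\vb A)^{-1},\qquad
\vb H_\eta(z)=\big((z-\vb A)(z-\vb A)^*+\eta^2\big)^{-1}.
\]
Invariance, Result~\ref{res1}(i) and equicontinuity in $z$ give
\begin{equation}\label{iso}
u_i^*\vb G\vb Au_j\to\delta_{ij}\,\ft,\qquad
u_i^*\vb G^*\vb Gu_j\to\delta_{ij}\,h,\qquad
u_i^*\vb H_\eta u_j\to\delta_{ij}\,h_\eta.
\end{equation}
The first two limits are locally uniform on $\C\setminus\Sigma$. The third
is locally uniform on $\C$, for each fixed $\eta>0$.

\emph{Proof of (i).} We use the usual determinant argument~\cite{BN,BR}.
By~\eqref{iso},
\[
\frac{\det(z-\vb M)}{\det(z-\vb A)}
=\det\big(\delta_{ij}-s_j\,u_i^*\vb G(z)\vb Au_j\big)_{i,j\leq n}
\longrightarrow\prod_j\big(1-s_j\ft(z)\big),
\]
and Rouch\'e's theorem gives the result.

\emph{Proof of (ii).} With high probability, all the eigenvalues of $\vb M$
lie in a fixed disk. For an eigenpair $(\lambda,\phi)$, let
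$\chi=(\vb I+\vb T)\phi$. Then
\begin{equation}\label{eig}
\vb A\chi=\lambda\phi,\qquad(\lambda-\vb A)\chi=\lambda\vb T\phi.
\end{equation}
Fix $\epsilon>0$. By Result~\ref{res1}(ii), the continuous functions
$h_\eta$ increase to $+\infty$ on the compact set $\Sigma$. Hence there is
an $\eta>0$ such that $O=\{h_\eta>1/\epsilon\}$ is a neighbourhood of
$\Sigma$.

Let $\lambda\in O$. Since
$(\lambda-\vb A)^*\vb H_\eta(\lambda)(\lambda-\vb A)\leq\vb I$,
\[
\|\chi\|^2\geq|\lambda|^2\langle\vb T\phi,\vb H_\eta(\lambda)\vb T\phi\rangle
\geq\big(\epsilon^{-1}-o(1)\big)|\lambda|^2\|\vb T\phi\|^2.
\]
Both terms in~\eqref{alignment} are then $O(\epsilon)$. If
$\lambda\notin O$, then $\chi=\lambda\vb G(\lambda)\vb T\phi$,
and~\eqref{iso} gives
\[
\|\chi\|^2=\big(h(\lambda)+o(1)\big)|\lambda|^2\|\vb T\phi\|^2.
\]
All the errors are uniform in $(\lambda,\phi)$, and $h$ is bounded below on
the disk. As $\epsilon$ is arbitrary, this proves~\eqref{alignment}.

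\emph{Proof of (iii).} In rank one,
\[
\|\vb T\phi\|^2=|s|^2|\langle u,\phi\rangle|^2,\qquad
\|\chi\|^2=1+\big(|1+s|^2-1\big)|\langle u,\phi\rangle|^2.
\]
For $z\in Z(s)$ we have $sz\g(z)=1+s$. Since $|\g|^2\leq h$, the
denominator in~\eqref{overlap} is at least $1$. Formula~\eqref{overlap} now
follows from~\eqref{alignment}.

Assume that $a$ has trivial kernel and that $s\neq0,-1$. If $Z(s)$ is
empty, then by (i) all the eigenvalues approach $\Sigma$.
By~\eqref{alignment} and Result~\ref{res1}(ii),
$\sup|\lambda\langle u,\phi\rangle|\to0$. To treat small $\lambda$, let
$\vb\Pi$ be the spectral projection of $|\vb A|$ on $[0,\epsilon]$.
By~\eqref{eig}, $\|(\vb I-\vb\Pi)\chi\|\leq|\lambda|/\epsilon$. Therefore
\[
|1+s|\,|\langle u,\phi\rangle|=|\langle u,\chi\rangle|
\leq\frac{|\lambda|}\epsilon+(1+|s|)\,\|\vb\Pi u\|.
\]
Here $\|\vb\Pi u\|^2\leq\tau(\mathbf 1_{[0,\epsilon]}(|a|))+o(1)$, and this
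trace tends to zero with $\epsilon$. We use this bound for
$|\lambda|\leq\epsilon^2$ and the previous one for $|\lambda|>\epsilon^2$.
It follows that $\sup_\phi|\langle u,\phi\rangle|\to0$.

We finally prove~\eqref{transition}. The points $z_k$ are bounded, because
$\ft$ vanishes at infinity. It is thus enough to consider a subsequence
along which $z_k\to z$. If $z\notin\Sigma$, then $h(z_k)$ is bounded and
$q(s^{(k)},z_k)$ stays away from zero. If $z\in\Sigma$, then
$h(z_k)\to\infty$ by Result~\ref{res1}(ii), which gives
$q(s^{(k)},z_k)\to0$ when $z\neq0$.

If $z=0\in\Sigma$, consider the unit vectors
$\xi_k=h(z_k)^{-1/2}(z_k-a)^{-1}$ of $L^2(\tau)$. They satisfy
$\|a\xi_k\|_2\leq|z_k|+h(z_k)^{-1/2}\to0$. Since $a$ has trivial kernel,
they converge weakly to zero. Hence
$|\g(z_k)|^2/h(z_k)=|\tau(\xi_k)|^2\to0$, and
\[
|s^{(k)}z_k|^2\,h(z_k)=|1+s^{(k)}|^2\,\frac{h(z_k)}{|\g(z_k)|^2}
\longrightarrow\infty.
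\]
So $q(s^{(k)},z_k)\to0$ in this case too. \qed

\end{document}
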